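# Refilling from the Base Model: The Optimal Error Floor for On-Policy Multi-turn RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn RLHF can be reduced to a sequence of least-squares regressions on conversations generated by the learner. For REFUEL, Gao et al. (2024b) bound the suboptimality of this reduction by $O(H/\sqrt T+H\sqrt{C_sC_y\epsilon})$, where $H$ is the number of turns, $T$ the number of regressions and $\epsilon$ their error. The coefficients $C_s,C_y$ require *every iterate* to cover the comparator, a property that training itself can destroy. We introduce REFILL, which solves the same on-policy regression problem but changes the policy update. Its guarantee depends only on the coverage $C\le C_sC_y$ of the *base policy*. For rewards in $[0,1]$ and any fixed $\gamma\in(0,1]$, REFILL has suboptimality at most

$$(1+\gamma)\sqrt{(C-1)H\epsilon/2}+\tilde O\big(\ln C/T\big)$$

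against all comparators simultaneously. The second term has no polynomial factor of $H$ and no dependence on the number of responses. We also prove that no method accessing rewards only through such regressions can guarantee less than $\min\{1-1/C,\sqrt{(C-1)H\epsilon/2}\}$. The error floor of the reduction is therefore determined exactly, including its constant.

## 1 Introduction

A dialogue agent influences the conversations on which it will be tested, so it is natural to train it on its own conversations. REFUEL (Gao et al., 2024b) does this by branching a conversation at a random turn, completing both branches, and regressing the difference of their rewards. Its main theorem converts a small regression error into competitiveness with any policy that remains covered throughout training.

That last condition is a hypothesis about the algorithm's own iterates. A response can look poor because the policy has not yet learned how to continue after it. The learner then stops producing it, and later regressions are free to be wrong about its continuations. Recent work shows that base-model coverage can suffice in single-turn problems (Huang et al., 2026). We ask what it can guarantee when there are many turns and the user is stochastic.

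We answer this question with REFILL: **RE**gressing the **F**uture **I**mp**L**icitly, with a **L**eak. The algorithm repeatedly leaks a little probability back to the base policy, at the level of whole conversations. The leak creates a gain in the analysis that grows exactly when coverage deteriorates, and this gain pays for the regression error. We make three contributions.

**1. We remove the coverage assumption on the iterates.** REFILL uses REFUEL's data collection, loss and regression assumption. Its bound involves only the base policy (Theorem 1) and extends to comparators that are covered only with high probability (Corollary 1).

**2. We improve both terms of the bound.** The error term falls from order $H\sqrt{C_sC_y\epsilon}$ to order $\sqrt{CH\epsilon}$. The optimization term changes from $O(H/\sqrt T)$ to $\tilde O(\ln C/T)$.

**3. We show that the new error term is optimal.** A lower bound for all regression-oracle methods matches it up to a factor arbitrarily close to one (Theorem 2).

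## 2 Preliminaries

We use the dialogue model of Gao et al. (2024b), with finite sets of messages and responses. The first message is $x_1\sim\rho$. At turn $h\in[H]$, the state is the transcript $s_h=(x_1,y_1,\dots,x_h)$ and the policy draws $y_h\sim\pi(\cdot|s_h)$. We call $z_h=(s_h,y_h)$ a *prefix* and set $z_0=\emptyset$. For $h<H$, the user replies with $x_{h+1}\sim U(\cdot|z_h)$ for an unknown kernel $U$. The completed conversation $\tau=z_H$ earns reward $r(\tau)\in[0,1]$.

Write $P^\pi$ for the law of $\tau$, $d_h^\pi$ for the law of $s_h$, and $J(\pi)$ for the expected reward. The functions $Q^\pi$, $V^\pi$ and $A^\pi=Q^\pi-V^\pi$ have their usual meanings. The base policy $\pi_{\rm ref}$ is any policy with full support, and $\mu=P^{\pi_{\rm ref}}$. For a comparator $\pi^*$, we abbreviate $P^*=P^{\pi^*}$.

**Sequence form.** Let $\pi[z_h]=\prod_{i\le h}\pi(y_i|s_i)$. A nonnegative function $p$ on prefixes arises in this way from a policy if and only if

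$$p(\emptyset)=1,\qquad \sum_y p(s_h,y)=p(z_{h-1})\quad\text{for every }s_h=(z_{h-1},x_h).\tag{1}$$

The policy is $\pi(y|s_h)=p(s_h,y)/p(z_{h-1})$ wherever the denominator is positive (von Stengel, 1996). Moreover, $P^\pi(\tau)$ equals $\pi[\tau]$ times a factor that does not depend on $\pi$. Linear operations on sequence forms therefore act linearly on conversation laws, and require no knowledge of $U$.

**Relative regression.** To collect an example for $\pi$, draw $h$ uniformly, $s_h\sim d_h^\pi$, and $y,y'\sim\pi(\cdot|s_h)$ independently. Complete both conversations with $\pi$ to obtain $\tau,\tau'$. Fit $f$ by minimizing the empirical mean of

$$\big(f(s_h,y)-f(s_h,y')-r(\tau)+r(\tau')\big)^2.\tag{2}$$

REFUEL parameterizes $f$ as a scaled log-ratio of policies. We allow this or any other parameterization.

### 2.1 The Limitation of All-iterate Coverage

The guarantee for REFUEL's iterates $\pi_t$ uses

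$$C_s=\max_{t,h,s}\frac{d_h^{\pi^*}(s)}{d_h^{\pi_t}(s)},\qquad C_y=\max_{t,s,y}\frac{\pi^*(y|s)}{\pi_t(y|s)}.$$

The maxima over $t$ can grow as training continues, and the quality of the base model does not directly control them. We use instead

$$C_{\pi^*}=\max_{\tau:\,\mu(\tau)>0}\frac{P^*(\tau)}{\mu(\tau)}.\tag{3}$$

States are transcripts, so taking $t=1$ and $h=H$ shows that $C_{\pi^*}\le C_sC_y$ when $\pi_1=\pi_{\rm ref}$. Also, $\mathrm{KL}(P^*\|\mu)\le\ln C_{\pi^*}$.

## 3 REFILL: Regressing the Future Implicitly, with a Leak

Let $\epsilon>0$ bound the regression error, as specified in Assumption 1 below. Fix $\gamma\in(0,1]$ and set

$$\sigma=\sqrt{H\epsilon/2},\qquad m=\Big\lceil\log_2\frac1\sigma+\frac4\gamma\Big\rceil,\qquad B=4m+2,\qquad \eta=\frac{\gamma}{10B}.\tag{4}$$

We assume $\sigma\le1$. This loses nothing, since the zero predictor already achieves $\sigma\le 1/2$ by (10) below.

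Given a predictor $f$ fitted for $\pi$, we clip and center it:

$$g(s,y)=\operatorname{clip}_{[-1,1]}\big(f(s,y)-\mathbb E_{y'\sim\pi(\cdot|s)}f(s,y')\big),\qquad a(s,y)=g(s,y)-\mathbb E_{y'\sim\pi(\cdot|s)}g(s,y').$$

We then accumulate it along the conversation, stopping if the sum becomes large:

$$M(\emptyset)=0,\qquad M(z_h)=M(z_{h-1})+a(s_h,y_h)\,\mathbf 1\{|M(z_{h-1})|\le B-2\}.\tag{5}$$

Since $|a|\le2$, we always have $|M|\le B$.

> **Algorithm 1 (REFILL).** Input: number of epochs $N$ and leak level $\beta\in(0,1]$.
>
> Set $\alpha=\eta\beta$ and $\pi^{(0)}=\pi_{\rm ref}$. For $n=1,\dots,N$:
>
> 1. **Leak.** Define $\bar\pi[z]=(1-\alpha)\pi^{(n-1)}[z]+\alpha\pi_{\rm ref}[z]$ and set $\pi_0=\bar\pi$.
> 2. **Implicit step.** For $k=0,\dots,m-1$, collect data with $\pi_k$, fit $f_k$ by (2), form $M_k$ by (5), and define
> $$\pi_{k+1}[z]=\bar\pi[z]+\eta\,\pi_k[z]\,M_k(z).\tag{6}$$
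> 3. **Output** $\pi^{(n)}=\pi_m$.

Lemma 2 shows that (6) defines a policy. Every rollin and rollout is generated by the current policy $\pi_k$, and the regression always uses the original reward.

### 3.1 Intuitive Explanation of REFILL

Suppose, for intuition only, that the algorithm has reached a fixed point with law $P$. The leak and the update must then cancel, giving

$$M=\beta\Big(1-\frac\mu P\Big),\qquad\text{or equivalently}\qquad P=\frac{\beta\mu}{\beta-M}.$$

This is inverse gap weighting over entire conversations.

The score $M$ estimates the sum of advantages, whose mean under $P^*$ is the suboptimality. Errors at different turns are orthogonal under $P$, so the total error has $L^2(P)$ norm about $\sigma$. Write $\chi^2=\chi^2(P^*\|P)$ and $C=C_{\pi^*}$. Changing measure costs $\sigma\chi$, while $\mathbb E_{P^*}[\mu/P]\ge(1+\chi^2)/C$. The suboptimality is thus at most about

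$$\beta\Big(1-\frac1C\Big)-\frac{\beta\chi^2}{C}+\sigma\chi.$$

The negative quadratic term absorbs the last term however large $\chi$ becomes. Optimizing $\beta$ gives $\sigma\sqrt{C-1}$.

The inner loop makes this argument work away from a fixed point. It approximately solves $P=\bar P+\eta PM$, where $\bar P=P^{\bar\pi}$ and $M$ is fitted at the *new* policy. This avoids the second-order term responsible for the usual $1/\sqrt T$ rate.

### 3.2 Rigorous Analysis and Comparison with REFUEL

We make the regression assumption of Gao et al. (2024b), along our own iterates.

**Assumption 1.** *Whenever data are collected with a policy $\pi$, the fitted predictor $f$ satisfies*

$$\mathbb E_{h\sim\mathrm{Unif}[H],\ s\sim d_h^\pi,\ y,y'\sim\pi(\cdot|s)}\Big[\big(f(s,y)-f(s,y')-Q^\pi(s,y)+Q^\pi(s,y')\big)^2\Big]\le\epsilon.$$

To avoid tuning $\beta$ to a comparator, run Algorithm 1 once for each value in

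$$\mathcal B=\{(1+\gamma/2)^{-i}:i=0,1,\dots\}\cap[\sigma,1].$$

This uses $T=|\mathcal B|Nm$ regressions. Let $\hat\pi$ have the highest value among $\pi_{\rm ref}$ and all the epoch outputs.

**Theorem 1.** *Under Assumption 1, for every comparator $\pi^*$,*

$$J(\pi^*)-J(\hat\pi)\le(1+\gamma)\sqrt{\frac{(C_{\pi^*}-1)H\epsilon}{2}}+\frac{90\,m^3\,\mathrm{KL}(P^*\|\mu)}{\gamma^2\,T}.\tag{7}$$

*If $T\ge90m^3/(\gamma^3\sigma)$, then for every comparator,*

$$J(\pi^*)-J(\hat\pi)\le\min\Big\{1-\frac1{C_{\pi^*}},\ (1+2\gamma)\sqrt{\frac{(C_{\pi^*}-1)H\epsilon}{2}}\Big\}.\tag{8}$$

The proof is in Appendix A. It also gives a bound for the average output of a single run (Proposition 1).

For fixed $\gamma$, the floor is reached after $\tilde O(1/\sigma)$ regressions, whatever the horizon, the response set and the comparator. When $\epsilon$ is extremely small and the target coverage is $C$, we can enlarge $\epsilon$ to $1/(HCT^2)$. This costs $O(1/T)$ and keeps $m=O(\ln(CT))$.

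Theorem 1 also drops two conditions in the analysis of REFUEL: uniform initialization, and the pointwise bound on fitted advantages used in its mirror-descent lemma.

The saving of $\sqrt H$ is the easy part, and it applies to REFUEL itself. The sum of its centered errors over turns is a martingale with second moment at most $\sigma^2$, so its mean under $P^*$ is at most $\sigma\sqrt{C_sC_y-1}$ in absolute value. The new update is what lets us replace $C_sC_y$ by $C_{\pi^*}$ and obtain the faster rate.

#### 3.2.1 No regression-oracle method has a lower error floor

A *regression-oracle method* submits $T$ policies, possibly adaptively and at random. For each it receives a predictor satisfying Assumption 1. It then outputs a list of at most $T$ policies. It may know everything about the instance except the reward, about which it learns only through these predictors. Both REFUEL and REFILL have this form.

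**Theorem 2.** *Fix $C>1$, $\epsilon>0$, integers $H,T\ge1$, and $\delta\in(0,1)$. For every regression-oracle method, there are an instance with uniform $\pi_{\rm ref}$, a valid oracle, and a comparator with $C_{\pi^*}\le C$ for which the following holds. With probability at least $1-\delta$, every submitted or output policy $\pi$ satisfies*

$$J(\pi^*)-J(\pi)\ge\min\Big\{1-\frac1C,\ \sqrt{\frac{(C-1)H\epsilon}{2}}\Big\}-\delta.$$

The proof is in Appendix B. Together with (8), it identifies the best possible floor for every $C$, $H$ and $\epsilon$.

#### 3.2.2 REFILL tolerates comparators that are only mostly covered

A few rare conversations can make $C_{\pi^*}$ enormous. The *coverage profile* (Chen et al., 2025),

$$\mathrm{Cov}_{\pi^*}(C)=P^*\big(\{\tau:P^*(\tau)>C\mu(\tau)\}\big),$$

charges only for their probability.

**Corollary 1.** *The policy $\hat\pi$ of Theorem 1 satisfies, for every $\pi^*$ and every $C\ge1$,*

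$$J(\pi^*)-J(\hat\pi)\le4\,\mathrm{Cov}_{\pi^*}(C)+(1+\gamma)\sqrt{3CH\epsilon}+\frac{90\,m^3\ln(6C)}{\gamma^2T}.$$

In particular, $\pi^*$ may be globally optimal, and the algorithm need not know the best $C$. Appendix C gives the proof.

## 4 Related Work

**Policy optimization with regression error.** REFUEL extends REBEL (Gao et al., 2024a) and the natural policy gradient analysis of Agarwal et al. (2021). Faster rates are known for policy mirror descent (Xiao, 2022; Yuan et al., 2023; Alfano et al., 2023). Their versions with mean-squared error use concentrability conditions that involve the iterates. Barua and Khodadadian (2026) obtain $O(H^2/T)$ and geometric rates in finite-horizon MDPs, with per-step rewards and exact evaluation.

Another approach resets to a fixed covering distribution (Kakade and Langford, 2002; Bagnell et al., 2003; Chang et al., 2024). It assumes accurate regression under that distribution, and its error bounds add up turn by turn. We assume accuracy only under the current policy.

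**Coverage in post-training.** The closest recent work is Huang et al. (2026). In contextual bandits, they show that REINFORCE can lose coverage, and that methods with reference resets, including on-policy REBEL, learn efficiently from base-model coverage. Their guarantees count samples and gradient steps for softmax linear policies, and their algorithms do not mix in the base policy. Kim et al. (2026) study how coverage improves during single-turn preference learning. Mousavi-Hosseini and Erdogdu (2026) study linear autoregressive models under a margin condition. Our result concerns stochastic multi-turn interaction and arbitrary predictors, in an oracle model.

**Techniques.** The leak is the fixed-share rule of Herbster and Warmuth (1998), applied to conversations. Its fixed point is a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), closest to the smoothed version of Zhu and Mineiro (2022). Linear multiplicative updates follow Prod (Cesa-Bianchi et al., 2007). Computing an implicit step by contraction follows Nemirovski (2004) and Piliouras et al. (2022). Lemma 3 uses the total-variance argument familiar from Azar et al. (2013) and the classical John–Nirenberg stopping argument. The step specific to our setting is Lemma 4, which obtains a noise-tolerant contraction without paying for the horizon.

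## 5 Conclusion and Limitations

On-policy relative regression can turn base-model coverage into the optimal error floor $\sqrt{(C-1)H\epsilon/2}$, using $\tilde O(1/\sqrt{H\epsilon})$ regressions.

The guarantee is for a modified update, and that update has costs. REFILL stores its past predictors and computes expectations over responses, whereas REFUEL keeps one network. Its regression class must fit the relative values of the resulting mixture policies. We have not analyzed distillation into a single model or run experiments.

Our coefficient concerns full transcripts. It can be exponential in $H$, in which case $H$ reappears in the optimization term through $\ln C$. In MDPs where different histories merge, state-wise coverage can be much smaller (Jia et al., 2025), and our theorem does not exploit this. Finally, Theorem 2 concerns the floor in the oracle model. We do not claim that the number of regressions or the total sample size is optimal.

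## A Proof of Theorem 1

All sums below run over conversations with $\mu(\tau)>0$. Write $\langle D,F\rangle=\sum_\tau D(\tau)F(\tau)$ and $\|F\|_P^2=\langle P,F^2\rangle$. We repeatedly use Cauchy–Schwarz in the form

$$|\langle D,F\rangle|\le\Big(\sum_\tau D^2/P\Big)^{1/2}\|F\|_P.$$

Define

$$G^\pi(\tau)=\sum_{h=1}^HA^\pi(s_h,y_h),\qquad q=\eta B=\frac{\gamma}{10},\qquad \sigma_1=\Big(1+\frac\gamma{64}\Big)\sigma,\qquad\sigma_2=\Big(1+\frac{2\gamma}3\Big)\sigma.$$

We first state the performance difference lemma of Kakade and Langford (2002) in the form we need.

**Lemma 1.** *For any policies $\pi,\pi',\pi''$, we have $\langle P^{\pi'}-P^{\pi''},G^\pi\rangle=J(\pi')-J(\pi'')$.*

The next three lemmas concern one epoch. Write $P_k=P^{\pi_k}$, $D_k=P_{k+1}-P_k$ and $e_k=M_k-G^{\pi_k}$.

**Lemma 2.** *Each $\pi_k$ is a policy with full support. For all $0\le j,k\le m$, we have $P_k/P_j\le(1-2q)^{-1}\le5/4$.*

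**Lemma 3.** *Under Assumption 1, $\|e_k\|_{P_k}\le\sigma_1$ for $0\le k<m$.*

**Lemma 4.** *Let $d_k=(\sum_\tau D_k^2/P_{k+1})^{1/2}$. Under Assumption 1, $Bd_{m-1}\le4q\sigma_1$.*

These lemmas give the following guarantee for a single run.

**Proposition 1.** *Under Assumption 1, for every $\beta\in(0,1]$ and every comparator, with $C=C_{\pi^*}$,*

$$\frac1N\sum_{n=1}^N\big(J(\pi^*)-J(\pi^{(n)})\big)\le\frac{\mathrm{KL}(P^*\|\mu)}{\eta N}+\beta\Big(1-\frac1C\Big)+\frac{C\sigma_2^2}{4\beta}.$$

*Proof.* Let $P^{(n)}$ be the law of $\pi^{(n)}$. Fix an epoch $n$, and put

$$P=P_m=P^{(n)},\qquad Z=\frac{P_{m-1}M_{m-1}}{P},\qquad\chi^2=\sum_\tau\frac{(P^*-P)^2}{P}.$$

The leak and the last inner update give

$$P=(1-\alpha)P^{(n-1)}+\alpha\mu+\eta PZ.\tag{9}$$

Summing (9) over $\tau$ shows that $\langle P,Z\rangle=0$.

Since $P_{m-1}=P-D_{m-1}$, we can write $Z=G^{\pi_{m-1}}+R$, where

$$R=e_{m-1}-M_{m-1}D_{m-1}/P.$$

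By convexity, $(1-2q)^{-1/2}\le1+1.2q$ on $[0,1/10]$. Lemmas 2–4 therefore imply

$$\|R\|_P\le(1-2q)^{-1/2}\sigma_1+Bd_{m-1}\le(1+0.52\gamma)\sigma_1\le\sigma_2.$$

Lemma 1 and Cauchy–Schwarz now give

$$\mathbb E_{P^*}Z=\langle P^*-P,Z\rangle\ge J(\pi^*)-J(\pi^{(n)})-\sigma_2\chi.$$

Next, divide (9) by $P$ and use $\ln x\ge1-1/x$:

$$(1-\alpha)\ln\frac{P^{(n)}}{P^{(n-1)}}\ge(1-\alpha)\Big(1-\frac{P^{(n-1)}}{P}\Big)=\alpha\Big(\frac\mu P-1\Big)+\eta Z.$$

Because $\mu\ge P^*/C$, we have $\mathbb E_{P^*}[\mu/P]\ge(1+\chi^2)/C$. Taking expectations under $P^*$ and using $\alpha=\eta\beta$ yields

$$J(\pi^*)-J(\pi^{(n)})\le\frac{1-\alpha}{\eta}\,\mathbb E_{P^*}\ln\frac{P^{(n)}}{P^{(n-1)}}+\beta\Big(1-\frac1C\Big)+\sigma_2\chi-\frac{\beta\chi^2}{C}.$$

The last two terms sum to at most $C\sigma_2^2/(4\beta)$. Over $n=1,\dots,N$, the expected logarithms telescope to

$$\mathrm{KL}(P^*\|\mu)-\mathrm{KL}(P^*\|P^{(N)})\le\mathrm{KL}(P^*\|\mu).$$

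Dividing by $N$ proves the proposition. ∎

We now prove Theorem 1. Put $C=C_{\pi^*}$. Since $\min\{P^*,\mu\}\ge P^*/C$, the total variation distance between $P^*$ and $\mu$ is at most $1-1/C$. As $\pi_{\rm ref}$ is a candidate for $\hat\pi$,

$$J(\pi^*)-J(\hat\pi)\le1-1/C.$$

This settles $C=1$. For $C>1$, consider

$$\varphi(\beta)=\beta\Big(1-\frac1C\Big)+\frac{C\sigma_2^2}{4\beta}.$$

Its minimum is $\sigma_2\sqrt{C-1}$, attained at $\beta_*=C\sigma_2/(2\sqrt{C-1})\ge\sigma$.

If $\beta_*>1$, then $\sigma_2\sqrt{C-1}>2(1-1/C)$, so (7) already holds. Otherwise, $\mathcal B$ contains a point $\beta=u\beta_*$ with $1\le u\le1+\gamma/2$. For this point,

$$\varphi(\beta)=\frac{u+u^{-1}}2\,\sigma_2\sqrt{C-1}\le\Big(1+\frac\gamma8\Big)\sigma_2\sqrt{C-1}\le(1+\gamma)\sigma\sqrt{C-1}.$$

We have $m\ge4$, so $B\le4.5m$. Also $\ln(1+\gamma/2)\ge0.4\gamma$, so $|\mathcal B|\le1+\ln(1/\sigma)/(0.4\gamma)\le2m/\gamma$. Hence

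$$\frac1{\eta N}=\frac{10Bm|\mathcal B|}{\gamma T}\le\frac{90m^3}{\gamma^2T},$$

and Proposition 1 gives (7). Finally,

$$\mathrm{KL}(P^*\|\mu)\le\ln C\le(C-1)/\sqrt C\le\sqrt{C-1}.$$

For $T\ge90m^3/(\gamma^3\sigma)$, the second term of (7) is therefore at most $\gamma\sigma\sqrt{C-1}$. This proves (8). ∎

### A.1 Proof of Lemma 1

Under any policy, $\mathbb E[V^\pi(s_{h+1})\mid z_h]=Q^\pi(z_h)$ for $h<H$, and $Q^\pi(z_H)=r(\tau)$. The expected advantages telescope to $\langle P^{\pi'},G^\pi\rangle=J(\pi')-J(\pi)$. Subtract the same identity for $\pi''$. ∎

### A.2 Proof of Lemma 2

We use induction on epochs and on $k$. The function $\bar\pi[\cdot]$ is positive and satisfies (1), being a convex combination of two such functions. The increments of $M_k$ are centered under $\pi_k$, so

$$\sum_y\pi_k[s_h,y]M_k(s_h,y)=\pi_k[z_{h-1}]M_k(z_{h-1}).$$

Together with $M_k(\emptyset)=0$, this shows that (6) preserves (1).

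Let $\kappa=q/(1-q)<1$. If $|\pi_k[z]/\bar\pi[z]-1|\le\kappa$, then

$$\Big|\frac{\pi_{k+1}[z]}{\bar\pi[z]}-1\Big|\le q(1+\kappa)=\kappa.$$

The hypothesis holds at $k=0$. Thus all iterates are positive, and any two have ratio at most $(1+\kappa)/(1-\kappa)=(1-2q)^{-1}$. ∎

### A.3 Proof of Lemma 3

Drop the index $k$ and work under $P^\pi$. Write $A_h=A^\pi(s_h,y_h)$ and $a_h=a(s_h,y_h)$.

For independent copies $X,X'$, we have $\mathbb E(X-X')^2=2\operatorname{Var}X$. Assumption 1 therefore says that the centered predictor has total squared error at most $\sigma^2$, summed over turns. Clipping cannot increase this error because $|A_h|\le1$. Recentering cannot increase it because $A_h$ is centered. Hence

$$\sum_h\mathbb E(a_h-A_h)^2\le\sigma^2.$$

The partial sums $G_h=\sum_{i\le h}A_i$ and $\Delta_h=\sum_{i\le h}(a_i-A_i)$ are martingales for the filtration generated by the prefixes.

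The Doob martingale of $r$ along $s_1,z_1,s_2,z_2,\dots$ takes the values $V^\pi(s_1),Q^\pi(z_1),V^\pi(s_2),\dots$. The $A_h$ are among its increments. Orthogonality gives

$$\mathbb E\Big[\sum_{i>h}A_i^2\,\Big|\,z_h\Big]\le\operatorname{Var}(r\mid z_h)\le\frac14\qquad(0\le h\le H).\tag{10}$$

The same bound holds at stopping times.

Set $\theta_0=0$. Let $\theta_{j+1}$ be the first $h>\theta_j$ with $|G_h-G_{\theta_j}|\ge1$, or $\infty$ if there is none. By (10) and Doob's maximal inequality, conditional on the prefix at a finite $\theta_j$, the next time is finite with probability at most $1/4$. Thus $\Pr(\theta_m<\infty)\le4^{-m}$. Each completed excursion changes $G$ by less than $2$, so

$$\Pr\big(\max_h|G_h|>2m\big)\le4^{-m}.$$

Doob's inequality also gives $\Pr(\max_h|\Delta_h|>2m)\le\sigma^2/(4m^2)$.

Let $\theta$ be the first $h$ with $|G_h+\Delta_h|>4m=B-2$, or $\infty$ if there is none. By (5),

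$$e=\sum_h\big(\mathbf 1\{h\le\theta\}(a_h-A_h)-\mathbf 1\{h>\theta\}A_h\big).$$

The summands are martingale differences. Using (10) at $\theta$,

$$\mathbb Ee^2\le\sigma^2+\frac14\Pr(\theta<\infty)\le\sigma^2+\frac{\sigma^2}{16m^2}+4^{-m-1}.$$

By (4), $1/(16m^2)\le\gamma/256$ and $4^{-m}\le\sigma^24^{-4/\gamma}\le\gamma\sigma^2/16$. Therefore $\mathbb Ee^2\le(1+\gamma/32)\sigma^2\le\sigma_1^2$. ∎

### A.4 Proof of Lemma 4

For $1\le k<m$, subtracting consecutive updates gives

$$D_k=\eta P_k(M_k-M_{k-1})+\eta D_{k-1}M_{k-1}.$$

Let $v^2=\sum_\tau D_k^2/P_k$. Multiplying by $D_k/P_k$ and summing,

$$v^2=\eta\langle D_k,M_k-M_{k-1}\rangle+\eta\sum_\tau\frac{D_kD_{k-1}M_{k-1}}{P_k}.$$

By Lemma 1, both $\langle D_k,G^{\pi_k}\rangle$ and $\langle D_k,G^{\pi_{k-1}}\rangle$ equal $J(\pi_{k+1})-J(\pi_k)$. The true advantages thus cancel from the first term. Lemmas 2 and 3 bound what remains:

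$$\langle D_k,M_k-M_{k-1}\rangle=\langle D_k,e_k-e_{k-1}\rangle\le v\big(1+\sqrt{5/4}\big)\sigma_1.$$

The second term is at most $qvd_{k-1}$, by Cauchy–Schwarz and $\eta|M_{k-1}|\le q$. Since $d_k\le\sqrt{5/4}\,v$ and $q\le1/10$,

$$d_k\le2.4\,\eta\sigma_1+\frac{d_{k-1}}8.$$

Initially $|D_0|\le qP_0$, so $d_0\le2q$. Iterating gives

$$d_{m-1}\le3\eta\sigma_1+2q\,8^{1-m}.$$

Finally, $m\ge4$ and (4) imply $2B\,8^{1-m}\le2^{4-m}\le\sigma$. Thus $Bd_{m-1}\le3q\sigma_1+q\sigma\le4q\sigma_1$. ∎

## B Proof of Theorem 2

Let $\sigma^2=H\epsilon/2$ and $\Phi=\min\{1-1/C,\sigma\sqrt{C-1}\}$. Choose a rational $p=k/Y\in[1/C,1)$ and a number $b\in(0,1]$ such that

$$b^2p(1-p)<\sigma^2,\qquad b(1-p)\ge\Phi-\delta/2.$$

This is possible by taking $p$ close to $1/C$ and $b$ just below $\min\{1,\sigma/\sqrt{p(1-p)}\}$. Next choose $\xi\in(0,\delta/2]$ with $b^2(p(1-p)+\xi)\le\sigma^2$, and an integer $n$ with $4Te^{-2n\xi^2}\le\delta$.

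**The instance.** The first message is uniform on $[n]$, and later messages are constant. Each turn has $Y$ responses. Independently for each $x\in[n]$, draw a uniformly random $k$-subset $S_x\subset[Y]$, and set

$$r(\tau)=b\,\mathbf 1\{y_1\in S_{x_1}\}.$$

The comparator is uniform on $S_{x_1}$ at the first turn and follows $\pi_{\rm ref}$ afterwards. It has $C_{\pi^*}=1/p\le C$ and $J(\pi^*)=b$.

**The oracle.** The oracle returns $f=0$ whenever this satisfies Assumption 1, and returns $Q^\pi$ otherwise. Let $u(\pi)=n^{-1}\sum_x\pi(S_x|x)$, so that $J(\pi)=bu(\pi)$. After the first turn, $Q^\pi$ does not depend on the response. By concavity, the error of $f=0$ is

$$\frac{2b^2}{Hn}\sum_x\pi(S_x|x)\big(1-\pi(S_x|x)\big)\le\frac{2b^2}H\,u(\pi)\big(1-u(\pi)\big).$$

The map $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$. Hence the oracle returns zero whenever $|u(\pi)-p|\le\xi$.

**The bound.** Fix the method's internal randomness, and consider the run in which every answer is zero. Its submitted and output policies number at most $2T$ and do not depend on the sets $S_x$. For each of them, $u(\pi)$ averages $n$ independent $[0,1]$-valued variables of mean $p$. By Hoeffding's inequality and a union bound, all satisfy $|u(\pi)-p|\le\xi$ with probability at least $1-\delta$.

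On this event, induction on the queries shows that the actual run equals the all-zero run. Every policy in it has suboptimality at least

$$b(1-p-\xi)\ge\Phi-\delta.$$

Averaging over the internal randomness, some fixed choice of the sets $S_x$ achieves the stated probability. ∎

## C Proof of Corollary 1

It suffices to apply (7) to the policy supplied by the following lemma.

**Lemma 5.** *For every $\pi^*$ and $C\ge1$, there is a policy $\pi'$ with $C_{\pi'}\le6C$ and $J(\pi')\ge J(\pi^*)-4\,\mathrm{Cov}_{\pi^*}(C)$.*

*Proof.* Let $L(z)=\pi^*[z]/\pi_{\rm ref}[z]$. Call a response $y$ *heavy* at $s$ if $L(s,y)>2C$. Let $w(s)$ be the total probability of heavy responses under $\pi^*(\cdot|s)$.

Consider a procedure that initially follows $\pi^*$. At each turn $h$ before switching, it acts as follows:

1. If $\sum_{i<h}w(s_i)>1$, it switches.
2. Otherwise it draws $y\sim\pi^*(\cdot|s_h)$. It plays $y$ if $y$ is not heavy, and otherwise discards $y$ and switches.

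After a switch, the current response and all later responses come from $\pi_{\rm ref}$. The probabilities of its response sequences, given the user's messages, satisfy (1). They therefore define a policy $\pi'$.

**Coverage.** Fix $\tau$ and decompose $\pi'[\tau]/\pi_{\rm ref}[\tau]$ according to the switching turn. Every prefix reached without switching has $L\le2C$. A switch by rule 2 at turn $h$ thus contributes at most $2Cw(s_h)$. The values $w(s_h)$ sum to at most $2$ over the turns where rule 2 can apply.

Along $\tau$, at most one further case is possible: a switch by rule 1 at the first turn where its condition holds, or no switch. This case contributes at most $2C$. The total is at most $6C$.

**Value.** Couple the procedure with $\pi^*$ until it switches, and let $p=P^*(\max_hL(z_h)>2C)$. A switch by rule 2 has probability at most $p$.

Let $X$ be the sum of $w(s_h)$ over the turns at which rule 2 is executed. Then $\mathbb EX$ equals the probability of a switch by rule 2. A switch by rule 1 requires $X>1$, so it also has probability at most $p$ by Markov's inequality. Since rewards lie in $[0,1]$, we get $J(\pi')\ge J(\pi^*)-2p$.

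Finally, let $z$ be the first prefix with $L(z)>2C$. Then

$$P^*\big(L(\tau)\le C\mid z\big)=\mathbb E_\mu\Big[\frac{L(\tau)}{L(z)}\mathbf 1\{L(\tau)\le C\}\,\Big|\,z\Big]\le\frac12.$$

It follows that $\mathrm{Cov}_{\pi^*}(C)\ge p/2$, which completes the proof. ∎
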